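# A (1 − ε)-Approximation Algorithm for the Two-Dimensional Knapsack Problem with Polynomially Bounded Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the two-dimensional geometric knapsack problem (2DKP), $n$ rectangular items with integer sides and arbitrary utilities compete for a rectangular knapsack whose sides are integers not exceeding $N$. For every fixed $\varepsilon>0$, we give a deterministic $(1-\varepsilon)$-approximate algorithm whose running time is polynomial in $N$ and the input length. It works both with and without rotations by 90°. Hence 2DKP has a polynomial time approximation scheme when $N$ is bounded by a polynomial in $n$. For such instances with arbitrary utilities, the best known guarantees were $3/4-\varepsilon$ in polynomial time and $1-\varepsilon$ in quasi-polynomial time. The proof treats the rows and columns of a packing as one-d* knapsacks of a multiple knapsack problem and rounds all their sizes simultaneously. The case of exponentially large $N$ remains open.

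Keywords: *two-dimensional knapsack problem, multiple knapsack problem, rectangle packing, approximation scheme, pseudopolynomial algorithm*

## INTRODUCTION

The two-dimensional geometric knapsack problem (2DKP) is posed as follows:

*Given a rectangular knapsack and a set $B$ of $n$ rectangular items, place items of the greatest total utility in the knapsack, parallel to its sides and without overlaps.*

Khutoretskii, Bredikhin, and Zamyatin [1] study the multiple knapsack problem (MKP), with the allocation of a multiprocessor system as the application. In that model each job occupies one processor. If a job may need several adjacent processors for an interval of time, we obtain 2DKP. MKP with equal knapsacks is the case in which all items have height 1, so 2DKP is strongly NP-hard. MKP has a polynomial time approximation scheme (PTAS) [2]. Whether 2DKP has one is a long-standing question, even when the larger side $N$ of the knapsack is polynomially bounded.

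In polynomial time, the ratio $1/2-\varepsilon$ was obtained in [3] and improved to $9/17-\varepsilon$ in [4]. Adamaszek and Wiese [5] gave a $(1-\varepsilon)$-approximate algorithm with quasi-polynomial running time for quasi-polynomially bounded data. Gálvez et al. [6] obtained the ratio $3/4-\varepsilon$ in time polynomial in $n$ and $N$. Kar, Khan, and Wiese [7] recently found a PTAS for equal utilities with rotations. They also showed that, with arbitrary utilities, a packing into simple containers may need $\Omega(\log N)$ of them to exceed the ratio $2/3$ by a constant.

The methods of [4–6] divide a packing into corridors with a bounded number of bends and convert the corridors into boxes. Removing one bend without a substantial loss splits a corridor into about $\log N$ corridors. The number of boxes therefore grows as a power of $\log N$, and a search over them takes superpolynomial time.

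The aim of this article is a $(1-\varepsilon)$-approximate algorithm for 2DKP whose running time, for fixed $\varepsilon$, is polynomial in $N$ and the input length (Theorem 3). It gives a PTAS for polynomially bounded $N$ (Corollary 1). The utilities are arbitrary, and rotations may be allowed or forbidden.

The proof has two new parts.

1. We treat the rows of all corridors that end at one bend as the knapsacks of a single MKP. Removing the bend then multiplies the number of boxes by a constant and *adds* $O(\log N)$ (Lemma 3 and Theorem 1).
2. Items that are small in both directions may fill many thin gaps between long items. We collect them into shelves so that a constant number of lines meets all shelves and all other items (Theorem 2).

Slicing, nonuniform grids, and the shifting of rows at a bend come from [4, 5]. Linear grouping and configuration programs are used as in [9], and the short encoding of guesses follows [2]. Combining the geometric recursion of [8] with color coding is an idea of [6].

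## 1. FORMAL STATEMENT OF THE PROBLEM

The knapsack is $[0,W]\times[0,H]$, and $N=\max\{W,H\}$. Item $b\in B$ has width $w(b)$, height $h(b)$, and rational utility $v(b)>0$. All sizes are positive integers, and every item fits in the empty knapsack. Let $V^*$ be the greatest utility of a packing.

We assume that $1/\varepsilon\ge10$ is an integer. Constants may depend on $\varepsilon$, except that $O(\varepsilon)$ always means an absolute constant times $\varepsilon$.

Rectangles are closed. Two sets *meet* if they have a common point and *overlap* if they have a common interior point. An *integer rectangle* has integer vertices, and a *pixel* is an integer unit square. Rounding all coordinates of a packing down gives a packing again. A *grid* in a rectangle is a finite set of horizontal and vertical lines that includes its sides.

A *horizontal shelf of length $g$* is a rectangle of width $g$ in which items stand side by side. Its *thickness* is its height. Vertical shelves are defined symmetrically.

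We use three known facts.

**Fact 1** (next fit by decreasing height [10]). *Items of total area $S$, with widths at most $\alpha g$, $\alpha<1$, and heights at most $h$, can be packed into horizontal shelves of length $g$ and total thickness at most*

$$h+\frac{S}{(1-\alpha)g}.\tag{1}$$

**Fact 2** (Adamaszek and Wiese [8]). *For all $\delta,\varepsilon>0$ there is $k$ with the following property. Let a square contain nonoverlapping weighted rectangles, each having a side longer than $\delta$ times the side of the square. Then the square can be partitioned recursively, each time into at most $k$ axis-parallel polygons with at most $k$ edges each, so that rectangles carrying at least $1-\varepsilon$ of the weight lie in pairwise distinct final polygons.*

This is the guarantee of the algorithm GEO-DP of [8] for $\delta$-large rectangles, applied to an independent family.

**Fact 3** (perfect hashing; see [11]). *In time $2^{O(K)}n^{O(1)}$ one can construct a family of colorings of an $n$-element set in $K$ colors such that every subset of at most $K$ elements gets distinct colors in one of them.*

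## 2. LAYOUTS AND THEIR STRAIGHTENING

### 2.1. Rooms and Lanes

A *horizontal slice* is a row of consecutive pixels, and a *vertical slice* is a column of consecutive pixels.

A *layout* is a partition of a rectangle into integer rectangles called *rooms*. Each room is *horizontal*, *vertical*, *closed*, or a *corner*. Two adjacent sides of a corner are *open*. A monotone staircase joins their common vertex to the opposite vertex. The part of the corner on the side of the open vertical side is horizontal, and the other part is vertical. A corner is *rising* or *falling* according to the slope of its staircase.

A *horizontal lane* is a maximal row of consecutive horizontal pixels that crosses the boundaries of corners only at open sides. Vertical lanes are defined symmetrically.

**Lemma 1.** *Let $G$ be an integer grid with $c$ lines, some of whose cells are declared closed. Let the other cells contain nonoverlapping slices such that every horizontal slice meets a vertical line of $G$ and every vertical slice meets a horizontal line. Then there is a layout with $O(c^4)$ rooms such that:*

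(i) *every slice lies in a lane of its own direction;*

(ii) *every room lies in a cell of $G$, and the closed rooms make up the closed cells;*

(iii) *a nonclosed cell overlapped by no vertical slice consists of horizontal rooms;*

(iv) *the corners lie in distinct cells of some grid.*

*Proof.* Within a cell, the part of a horizontal slice touches the left or the right side. Assign it to one such side, and do the same for vertical slices. This gives four families in each cell. For each nonempty family, add to $G$ the lines through the sides of a longest member. The new grid $G'$ has $O(c^2)$ lines.

Suppose that a cell $Z$ of $G'$ is overlapped by the bottom family. Then $Z$ lies within the range of heights of its longest member, which no horizontal slice can cross. Hence $Z$ is overlapped by at most one of the left and right families. The same argument applies to the other families. Thus a cell overlapped by slices of both directions is overlapped by just two families, say the left and the bottom one.

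Put the origin at the lower left vertex of such a cell. Let $y^*$ be the greatest height reached in it by a vertical slice. Let $x^*$ be the greatest abscissa reached by a horizontal slice below $y^*$, or $0$ if there is none. Declare the part above $y^*$ horizontal, and the part below $y^*$ and to the right of $x^*$ vertical. Declare $[0,x^*]\times[0,y^*]$ a corner with open left and bottom sides.

The slices defining $x^*$ and $y^*$ prevent any slice from crossing the other two sides of this corner. Let its horizontal part consist of the pixels lying weakly above and weakly to the left of some pixel of a horizontal slice in it. No vertical slice overlaps this part.

Declare each remaining nonclosed cell of $G'$ vertical if a vertical slice overlaps it, and horizontal otherwise. □

### 2.2. Treatment of a Corner

Some rectangles, each made of slices of one direction, may be *pinned*. They are never moved. Their pixels are taken out of the lanes, which cuts some lanes into shorter ones.

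The *load* of a lane is the set of slices in it. A load can be moved to any empty lane of the same direction that is at least as long. In this sense the lanes are knapsacks.

We maintain a grid $\Gamma$ that contains the sides of all rooms and pinned rectangles, and the staircases of the corners already treated.

The rising corners are treated first, in nondecreasing order of the column index minus the row index in the grid of Lemma 1(iv). Rows are numbered upwards. Thus a rising corner is treated after those directly to its left or directly above it. We say that its upper left part *yields*. The falling corners are treated next, by the mirror image of this rule in a horizontal line, so that their lower left parts yield.

By symmetry, it suffices to describe a rising corner with open left and bottom sides. Its horizontal part yields. The right ends of the horizontal lanes ending at its staircase are nondecreasing in the ordinate.

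A *bundle* is a maximal set of these lanes such that:

- they lie in one row of $\Gamma$;
- their right ends lie strictly inside one column of $\Gamma$;
- their left ends lie strictly inside one column or on one line of $\Gamma$.

If the layout has $r$ corners, there are at most $(2r+1)|\Gamma|$ bundles. Indeed, a new bundle starts only at a horizontal line of $\Gamma$ or where a staircase reaches or leaves a vertical line.

**Lemma 2.** *Within a bundle, the left ends of the lanes are nonincreasing in the ordinate.*

*Proof.* All lanes of the bundle pass through the same rooms. They therefore begin either on one vertical line of $\Gamma$ or on the staircase of one untreated corner with an open right side. By the order of treatment, that corner is falling. □

A *block* is a set of consecutive lanes of a bundle. We use two operations.

- To *trim* a block is to move all its right ends to the leftmost of them. No vertical lane becomes shorter.
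- To *extend* a block at the right is to move all its right ends to the rightmost of them. The vertical lanes ending on that portion of the staircase become shorter, and we discard their loads. Extension at the left is defined in the same way.

Both operations keep all staircases monotone. They change only cells of $\Gamma$ that contain pixels of both directions, so they do not affect pinned rectangles. Each end of a vertical lane is affected by at most one block.

Suppose that the bundles are divided into $\beta$ blocks in total, each of which is trimmed or extended at the right. Then the new staircase lies on $O(|\Gamma|+\beta)$ lines. We add them to $\Gamma$, and the corner is treated.

### 2.3. Simultaneous Rounding of Knapsack Sizes

**Lemma 3.** *Let $k\ge2$ be an integer. Consider $M$ sequences of loaded knapsacks, each in nonincreasing order of size, with at most $N$ knapsacks in total. One can randomly choose some sequences to be sacrificed, each with probability $1/k$, and divide the others into $O(Mk\log k+k^2\log(2N))$ blocks of consecutive knapsacks, so that the following holds.*

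*Enlarge each knapsack of a sacrificed sequence to the first size in that sequence. Reduce each other knapsack to the last size in its block. Then, after each load is discarded with probability at most $2/k$, the remaining loads can be assigned to distinct knapsacks whose new sizes are at least the old sizes of their former knapsacks.*

*Proof.* Number the sequences in nonincreasing order of their first sizes, and let sequence $s$ have $t_s$ terms. Distribute them among $k$ groups by the list scheduling rule [12]: sequence $s$ joins a group that currently has the fewest knapsacks. Let $m_s$ be this least number just before $s$ joins. Then $m_s$ is nondecreasing, and

$$\sum_{q\le s}\min\{t_q,m_q\}\le 2km_s,\qquad \prod_s\Big(1+\frac{t_s}{m_s+1}\Big)\le (N+1)^k.\tag{2}$$

For the first inequality, let $q\le s$ be the last member of some group. The earlier members of that group have $m_q\le m_s$ terms in total, and $q$ itself contributes at most $m_s$. For the second, the product over one group telescopes to one plus the number of its knapsacks.

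Sacrifice a uniformly random group and discard its loads. Put

$$u_s=\lfloor\min\{t_s,m_s\}/(2k)\rfloor .$$

The sacrificed sequences preceding $s$ contain at least $m_s$ knapsacks. Their new sizes are at least the first size of $s$. By (2), $\sum_{q\le s}u_q\le m_s$. Hence we can move the first $u_s$ loads of each nonsacrificed sequence into sacrificed ones, taking $s=1,2,\dots$ in turn.

In a nonsacrificed sequence, discard those remaining loads whose numbers belong to a uniformly random residue class modulo $k$. Move the others, in their order, to the beginning of the sequence. A surviving load number $u_s+j$ gets a position $i\le j-\lfloor j/k\rfloor$.

Form the blocks successively. A block starting at position $a$ ends at $a+u_s+\lfloor a/k\rfloor$, or at $t_s$ if this is smaller. The block containing $i$ ends no later than

$$i+u_s+\lfloor j/k\rfloor\le u_s+j .$$

So the new size at position $i$ is at least the old size at position $u_s+j$.

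The second block starts after position $u_s+1$. Each starting position exceeds the preceding one by a factor of at least $1+1/k$. Moreover,

$$\frac{t_s}{u_s+1}\le\frac{2kt_s}{\min\{t_s,m_s\}+1}\le 2k\Big(1+\frac{t_s}{m_s+1}\Big).$$

Thus sequence $s$ has $O\big(k\log(2k)+k\log(1+t_s/(m_s+1))\big)$ blocks. Summing over $s$ and using (2) gives the stated bound. □

A family of nonoverlapping integer rectangles, each declared horizontal or vertical, is *$c$-anchored* if there are at most $c$ integer axis-parallel lines such that each horizontal rectangle meets a vertical one and each vertical rectangle meets a horizontal one. A pixel row then overlaps at most $2c$ horizontal rectangles, and a pixel column at most $2c$ vertical ones.

**Theorem 1.** *For all $c$ and $\varepsilon'\in(0,1)$ there is $c_1$ with the following property. Take a $c$-anchored family in the knapsack with at most $K$ pinned members, where $K\ge\log_2(2N)$. Cut the other members into slices of their own direction. Then the slices can be randomly rearranged, each being discarded with probability at most $\varepsilon'$, into at most $c_1K$ horizontal and vertical boxes.*

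*The boxes and the pinned rectangles form a $c_1$-anchored family. A horizontal box holds only horizontal slices, at most $2c$ in each pixel row, and symmetrically for vertical boxes.*

*Proof.* Take the layout of Lemma 1. Let $r\ge1$ bound its number of corners, and put $k=\lceil2r/\varepsilon'\rceil$. Initially $|\Gamma|=O(K)$.

Treat the corners as in Section 2.2. Some bundles may be cut off from the open side of their corner by a pinned rectangle. Their lanes meet no anchoring line of the required direction, and so they are empty. Trim each such bundle as one block and leave it empty.

By Lemma 2, the other bundles, read from the top, are sequences of nonincreasing length. Apply Lemma 3 to them. Extend each sacrificed bundle at both ends, and trim the blocks of the others. By Lemma 2, a trimmed lane is at least as long as the shortest lane of its block was. So the reassignment of Lemma 3 can be carried out.

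A horizontal load is discarded with probability at most $2/k$. A vertical lane is affected by at most two bundles, so its load is also discarded with probability at most $2/k$. Over all corners, the probability is at most $\varepsilon'$.

One treatment replaces $|\Gamma|$ by $O(|\Gamma|+\log(2N))$, so finally $|\Gamma|=O(K)$. Within a row of the final grid, the horizontal lanes form rectangles. Their number is bounded, since a pixel row overlaps a bounded number of rooms and of pinned horizontal rectangles. The nonempty ones are the horizontal boxes, and the vertical boxes are obtained likewise.

Loads are moved as wholes, so each has at most $2c$ slices. A nonempty lane either holds a slice in its original position or reaches the open side of a corner. In both cases it meets a line that carries a side of a room and is perpendicular to the lane. This gives the anchoring. □

## 3. SMALL ITEMS

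The bounds in this section do not depend on $N$. We may therefore use rational coordinates and subdivide the pixels whenever a segment is to be cut into equal parts. Coordinates are rounded down at the end.

### 3.1. Repacking a Band

**Lemma 4.** *For every integer $\kappa\ge1$ and every $\theta\in(0,1)$ there is $g>0$ such that the following holds for all sufficiently small $\delta>0$. Let*

$$R=\{(x,y)\mid 0\le y\le1,\ \lambda(y)\le x\le\rho(y)\},$$

*where $\lambda$ and $\rho$ are monotone step functions with values in $[-\delta,0]$ and $[1,1+\delta]$. Let $R$ contain a packing of:*

- *at most $\kappa$ fixed rectangles;*
- *wide rectangles, of width at least $1/\kappa$;*
- *narrow rectangles, of width at most $\delta$, lying in $[0,1]^2$.*

*Suppose that in each pixel row the wide rectangles have total width at most $1$. Then, after nonfixed rectangles of total area at most $\theta$ are removed, the others can be repacked in $R$ so that the fixed ones stay in place and all narrow ones lie in horizontal shelves of length $g$.*

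*Proof.* For each $\eta>0$ we specify below a number $\eta'<\eta$ depending only on $\kappa,\theta,\eta$. Iterate the map $\eta\mapsto\eta'$, starting from $1$. The area of $R$ is at most $2$. Hence, for one of the first $\lceil8/\theta\rceil$ terms $\eta$, the nonfixed rectangles with heights in $(\eta',\eta]$ have area at most $\theta/4$. Remove them.

Declare the wide rectangles higher than $\eta$ fixed. There are at most $\kappa/\eta$ of them. Call the other wide rectangles *flat*. Call a narrow rectangle *upright* if it is higher than $\eta$, and *dust* otherwise. Take the dust out temporarily. In this proof, $C$ denotes bounds depending only on $\kappa,\theta,\eta$.

*Straightening.* Slice the flat rectangles horizontally and the upright ones vertically. In $[-\delta,1+\delta]\times[0,1]$, take a grid with columns of width at most $1/\kappa$ and rows of height at most $\eta$. Include the lines $x=0$, $x=1$ and the sides of the fixed rectangles, and declare the cells of the fixed rectangles closed. Apply Lemma 1 and intersect the lanes with $R$. There are $r\le C$ corners, and by Lemma 1(iii) they all lie in $[0,1]^2$.

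Treat the corners in the order of Section 2.2. Lemma 2 now has one exception: horizontal lanes may begin on the graph of $\lambda$. Their left ends then differ by at most $\delta$. Divide every bundle into $m$ equal blocks, where $m=\lceil4(2r+2)(\kappa+1/\eta)/\theta\rceil$.

If the vertical part yields, trim all blocks. Discard the loads of the longest block of each bundle, and move the other loads by one block towards it.

If the horizontal part yields, say in a rising corner, call a block *steep* when its right ends differ by at most $\delta$. Extend the steep blocks at the right and leave their loads in place. Each extension discards vertical loads of total thickness at most $\delta$.

Trim the other blocks. Move the loads of each of them to the second nonsteep block above it in the bundle, and discard them if there is none. The new right end exceeds the old one by more than $\delta$, because a nonsteep block lies between them. The left end grows by at most $\delta$. So the loads fit.

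After the corners, consider the horizontal lanes ending on the graph of $\lambda$ or $\rho$. Every horizontal load has total length at most $1$. A lane with ends on both graphs can therefore be shortened to $[0,1]$.

Lanes with exactly one end on a given graph have monotone lengths within each row of $\Gamma$. Divide them into $m$ equal blocks and shorten each block to its shortest lane. Shift the loads by one block as in the vertical case.

The lanes now form at most $C$ boxes inside $R$. The discarded loads have total thickness at most $(2r+2)/m+C\delta$. Each load has at most $\kappa+1/\eta$ slices. Hence the discarded slices have total thickness at most $\theta/4+C\delta$.

*Restoring the rectangles.* Pile up the flat rectangles in nonincreasing order of width. The pile has height at most $\kappa$. Cut it into layers of height $\theta/8$. Give type $j$ to the slices of layer $j$, and shorten them to the least width in that layer.

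In each box, sort the lanes by the multiset of types in their loads, and push the slices to the left in order of type. The slices now form at most $C$ rectangular *stacks*, each of one type.

Fill the stacks of type $j$ greedily with the whole rectangles contained in layer $j+1$. The flat rectangles left over have total height at most $\theta/8+C\eta'$ plus the thickness of the discarded horizontal slices.

Form stacks from the slices of the upright rectangles in the same way. These rectangles have total width at most $1/\eta$. Cut each stack into vertical strips of width $g$, leaving a remainder of width less than $g$. Each strip is a horizontal shelf of length $g$.

Fill the strips of type $j$ greedily with the whole rectangles of layer $j+1$. The upright rectangles left over have total width at most $\theta/8+C(\delta+g+\delta/g)$ plus the thickness of the discarded vertical slices.

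*Restoring the dust.* The stacks have no more area than the flat and upright rectangles had, and $R$ has area at most $1+2\delta$. So the part of $[0,1]^2$ outside the stacks and the fixed rectangles has area at least that of the dust minus $2\delta$. It splits into at most $C$ rectangles.

Cut these into vertical strips of width $g$. There are at most $C/g$ strips, and area at most $Cg$ is wasted. Pack the dust into shelves of length $g$ by Fact 1, and fill the strips greedily with these shelves. Each strip wastes height at most $\eta'$. By (1), the dust left over has area at most $C(\eta'+\delta+g+\delta/g)$.

All nonfixed rectangles have sides at most $1$. The total area removed is therefore at most

$$3\theta/4+C(\eta'+\delta+g+\delta/g).$$

Choose $\eta'\le\theta/(8C)$. Only boundedly many values of $\eta$ can occur. We can thus choose $g$, and then $\delta$, so that the remaining terms total at most $\theta/8$ for all of them. □

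### 3.2. Anchored Packings

An *object* is a single item or a shelf with its items. The *kind* of a shelf is its direction together with its length.

**Theorem 2.** *There is a constant $c$ such that some packing of utility at least $(1-O(\varepsilon))V^*$ consists of a $c$-anchored family of objects. Each shelf is anchored with its own direction, there are at most $c$ kinds of shelves, and each item in a shelf takes up at most $\varepsilon$ of its length.*

*Proof.* For each integer $k$ we fix the following parameters, in this order.

- $r$ is the bound of Lemma 1 on the number of rooms for a grid with $3k$ lines.
- $\kappa=40k/\varepsilon$ and $\theta=\varepsilon/(20\kappa)$.
- $g$ and $\delta\le\min\{\varepsilon g/2,\varepsilon/80\}$ are given by Lemma 4.
- $\delta_0=\varepsilon^2/(100r)$ and $\beta=2r+r/(\delta\delta_0)$.
- $s=\lceil50k\beta/\varepsilon^2\rceil$.
- $\sigma=\sigma(k)>0$ is sufficiently small in terms of all these, and $1/\sigma$ is an integer.

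*Step 1: a grid.* Start with an optimal packing, and let $G_1$ consist of the sides of the knapsack. To obtain $G_{j+1}$, divide each row and column of $G_j$ into $1/\sigma(|G_j|)$ equal parts. Also add the lines through the sides of the items that contain a vertex of $G_j$.

For each item, consider the first index at which it meets a vertical line, and the first at which it meets a horizontal line. For some even $j\le2/\varepsilon$, the items having one of these indices in $\{j,j+1\}$ have utility at most $2\varepsilon V^*$. Delete them, and put $G=G_j$ and $k=|G|$. The number $k$ is bounded by a constant.

Every remaining item is of one of four sorts.

- A *large* item meets lines of both directions and is a union of cells.
- A *wide* item meets only vertical lines. Its height is at most $\sigma$ times that of its row.
- A *tall* item is defined symmetrically.
- A *small* item meets no line. Its sides are at most $\sigma$ times those of its cell.

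A cell not covered by a large item is *free*.

*Step 2: reserves.* Cut each row into $1/\varepsilon$ equal horizontal strips. Choose a strip for which the wide and small items overlapping it have the least utility, and delete these items. Do the same in each column with the tall items. The loss is $O(\varepsilon)V^*$.

Every free cell now contains an empty rectangle with sides $\varepsilon$ times its own, called its *reserve*.

Add the sides of the reserves to $G$. Apply Lemma 1 to the slices of the wide and tall items, with the large items and the reserves closed. Below, rows, columns, and cells still refer to the grid $G$ of Step 1.

*Step 3: channels.* Consider a row of height $H'$ whose widest free cell has width $W'$. Cut the row into $s$ equal horizontal strips. Call a strip *bad* if a horizontal side of a room passes through its interior, or if the ends of the horizontal lanes on one staircase differ within it by more than $\delta\delta_0W'$. Every corner of this row has width at most $W'$, so at most $\beta$ strips are bad.

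In any other strip, the horizontal lanes form at most $r$ *channels*. A channel is a set of the form $\lambda(y)\le x\le\rho(y)$ with monotone $\lambda$ and $\rho$. Its *core* is the part $\max\lambda\le x\le\min\rho$. A channel is *good* if its core has width at least $\delta_0W'$. A good channel extends beyond its core, on either side, by at most $\delta$ times the width of the core. Vertical channels are defined in the same way in the columns.

Consider the horizontal pixels of the row outside the cores of good channels, together with the boundaries of these cores. They are covered by at most $s(k+4r)$ rectangles, some degenerate, of width at most $kW'$ and total area at most

$$(k\beta/s+3r\delta_0)W'H'\le\varepsilon^2W'H'/20 .$$

Since $\sigma$ is small, the small items meeting these rectangles have area at most $\varepsilon^2W'H'/10$. By (1), they fit on shelves in the lower half of the reserve of the widest free cell. Move them there.

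Deal with each column in the same way, using the upper half of the reserve of its highest free cell. Every small item that has not been moved now lies in the core of a good channel.

*Step 4: bands.* Good channels do not overlap, and we treat them separately. Take a horizontal one, and scale the axes so that its core is the unit square. Its small items have width at most $\sigma/\delta_0\le\delta$. Its wide and small items have height at most $s\sigma$.

Cut the channel into $1/\varepsilon$ equal horizontal strips. Among the strips other than the two outermost, choose one overlapped by items of least utility, and delete these items. They lie inside the channel and carry an $O(\varepsilon)$ fraction of the utility inside it. We obtain an empty $1\times\varepsilon$ rectangle, called the *store*.

Take out the wide items inside the channel whose width is less than $1/\kappa$. A pixel row overlaps at most $2k$ wide items, so their area is at most $2k/\kappa=\varepsilon/20$.

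Call a pixel row *sparse* if the small items overlapping it have total width at most $\varepsilon/40$. A *band* is a maximal set of consecutive nonsparse rows. With the bands thus fixed, take out all small items overlapping a sparse row.

If such an item overlaps a band, it also overlaps one of the two sparse rows next to that band. Hence in every pixel row these items have total width at most $\varepsilon/20$. So their area is at most $\varepsilon/20$.

Every remaining small item lies in a band, and no band overlaps the store. In each row of a band, the wide items have total width at most $1+2\delta-\varepsilon/40\le1$.

Apply Lemma 4 to each band, scaled to height $1$. The fixed rectangles are the parts of the wide items crossing its upper or lower boundary. There are at most $4k$ of them.

Over all bands, the items removed have area at most $\theta$. The wide ones among them have widths in $[1/\kappa,1]$, so their total height is at most $\kappa\theta=\varepsilon/20$. Pile them in the store.

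The other items taken out of the channel have widths at most $\varepsilon/2$ and area at most $3\varepsilon/20$. By (1), they fit in the rest of the store on shelves of length $1$.

*Step 5: anchoring.* The large items, and the wide and tall items that have not been moved, are anchored by $G$. Every other object of a horizontal channel has width at least $\min\{g,1/\kappa\}$ in the scale of that channel. A bounded number of vertical lines therefore meets all of them. One line meets all shelves of a reserve. The numbers of channels and reserves are bounded, and so is the number of kinds of shelves.

Finally, round all coordinates and shelf lengths down, shortening each shelf so that it still meets its line. Before this, each item took up at most $\varepsilon/2$ of the length of its shelf. Afterwards it takes up at most $\varepsilon$. □

## 4. THE APPROXIMATION ALGORITHM

Put $L=\lceil\log_2(2nN)\rceil$, and let $c$ be the constant of Theorem 2. A constant $c_3$ is fixed in the proof of Lemma 5, and $D=c_3/\varepsilon^2$. A *guess* consists of:

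- a number $U=2^i\max_b v(b)$ with $0\le i\le\lceil\log_2n\rceil$;
- a number $K=D^jL$ with $0\le j<1/\varepsilon$;
- at most $c$ triples (direction, $g$, $h$) with $g,h\in\{1,\dots,N\}$.

An item is *heavy* if $v(b)>U/K$, and *light* if $\varepsilon U/n\le v(b)\le U/(DK)$. Put $\mu=\varepsilon U/(c_3K)$. A light item has utility at most $\varepsilon\mu$.

A light item can play several *roles*, in each of which it has a length and a thickness.

- In the *plain horizontal* role they are $w(b)$ and $h(b)$.
- A horizontal triple defines a *shelf role*, open to the items with $w(b)\le\varepsilon g$ and $h(b)\le h$. The length is $g$, and the thickness is $w(b)h(b)/g$.
- Vertical roles are symmetric.

If rotations are allowed, each role has a copy for the rotated items. There are at most $2c+4$ roles. For plain roles we put $h=0$.

A *list* is determined by a role and an integer power $\tau$ of $1+\varepsilon$. It contains all light items eligible for the role whose ratio of thickness to utility lies in $[\tau,(1+\varepsilon)\tau)$, in nondecreasing order of length. There are at most $c_2L$ nonempty lists, for a constant $c_2$ independent of $c_3$.

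The *position* of an item in a list is the total utility of the list up to and including that item, divided by $\mu$.

A *request* is a list together with a positive integer $p$. It asks for utility $\mu$ from the items of that list with positions at most $p$. A multiset of requests is *short* if it has at most $U/\mu$ members, and the sum over all lists of the largest requested $p$ is at most $(2c+4)U/\mu+c_2L$.

Items of one list with total utility at most $\mu$ can be joined into one integer rectangle, called a *parcel*. For a plain role we pile them up, and for a shelf role we use Fact 1. The length of the parcel is the greatest length of its items. By (1), its thickness is at most

$$(1+4\varepsilon)\tau\mu+h.\tag{3}$$

A *region* is a union of at most $k_0$ integer rectangles in the knapsack, where the constant $k_0$ is fixed in the proof of Theorem 3. Suppose that the heavy items and some parcels have been colored. For a region $X$ and a set $J$ of colors, define

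$$F(X,J)=\max\Big\{F_0(X,J),\ \max\big(F(X_1,J_1)+F(X_2,J_2)\big)\Big\}.\tag{4}$$

Here $F_0(X,J)$ is the greatest utility of one heavy item or parcel that has a color in $J$ and fits in $X$ in an allowed orientation, or $0$ if there is none. The inner maximum is over all partitions of $X$ into two nonempty nonoverlapping regions and all partitions of $J$ into two sets.

**Algorithm $\mathbf A_\varepsilon$**

**Input:** an instance of 2DKP;

**Output:** a packing;

**Begin**

(a) **for** each guess and each short multiset of requests **do**

(b) &emsp; find a basic solution of the transportation problem in which each light item $b$ supplies at most $v(b)$ and each request receives exactly $\mu$ from the items it admits; **if** there is none **then** skip this iteration;

(c) &emsp; for each request, form a parcel from the items assigned to it entirely, and give this parcel a color of its own;

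(d) &emsp; **for** each coloring of the heavy items in $K$ further colors given by Fact 3 **do** compute $F$ for the knapsack and all colors, together with a packing that attains it;

&emsp;&ensp; **endfor**;

(e) output the best packing found

**End.**

### 4.1. Plan of the Proof

Lemma 5 uses Theorems 1 and 2 to replace an optimal packing by $O(K)$ heavy items and empty slots, which the light items can fill fractionally. Lemma 6 shows that some short multiset of requests produces parcels that fit in almost all these slots. Lemma 7 shows that recursion (4) can assemble almost all of the resulting packing.

### 4.2. Construction of the Slots

A *slot* for a list is a rectangle of thickness (3) having the direction of the role of the list. For a shelf role its length is $g$. A slot *admits* the items of its list whose length does not exceed its own.

A *guillotine cut* divides a rectangle into two rectangles.

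**Lemma 5.** *For some guess with $V^*\le U\le2V^*$ there is an $O(1)$-anchored family of rectangles, divided by successive guillotine cuts into pieces, with the following properties.*

(i) *Distinct pieces hold at most $K$ heavy items and $R\le U/\mu$ slots.*

(ii) *The light items can be assigned fractionally so that every slot receives utility $\mu$ from items it admits.*

(iii) *The utility of the heavy items in* (i) *plus $R\mu$ is at least $(1-O(\varepsilon))V^*$.*

*Proof.* Choose $U\in[V^*,2V^*]$ and take the packing of Theorem 2. Delete the items of utility less than $\varepsilon U/n$. Rank the shelves of each kind in nonincreasing order of thickness.

*Choice of $K$.* Consider the items with utility in $(U/(DK),U/K]$ and the items in shelves of rank in $(K,DK]$. An item occurs here for at most two of the $1/\varepsilon$ values of $K$. So for some $K$ these items have utility at most $2\varepsilon U$. Delete them, but keep the emptied shelves as *spare shelves*. All remaining items are heavy or light.

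For each kind with more than $DK$ shelves, include in the guess its direction, its length $g$, and the thickness $h$ of its shelf of rank $DK$. Its spare shelves have total thickness at least $(D-1)Kh$. The items in its shelves of greater rank are eligible for the corresponding shelf role.

*Boxes.* Pin the objects containing a heavy item and the shelves of rank at most $K$. There are at most $(c+1)K$ of them. Apply Theorem 1 with $\varepsilon'=\varepsilon/(4c)$.

Spread the utility of each item evenly over the slices of its object. By Markov's inequality, the probability of losing utility greater than $\varepsilon U$ is at most $1/4$. For each kind, the probability of losing more than half of the spare thickness is at most $2\varepsilon'$. Fix an outcome in which none of these events occurs.

In each pinned shelf, push the heavy items to one end. Slice its light items across the shelf, and regard the part they occupy as a box of the other direction. We now have $O(K)$ boxes. The light items in unpinned shelves play shelf roles, and the other light items play plain roles.

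*Types.* Put $\mu_1=\varepsilon U/(c_2L)$. For each plain list, go through its surviving slices in nondecreasing order of length and form groups of utility exactly $\mu_1$. Slices may be split lengthwise for this purpose. Drop the incomplete last group.

For $j\ge2$, shorten the slices of group $j$ to the greatest length in group $j-1$, and call them one *type*. Their total thickness is at least $\tau\mu_1$. Remove the slices of the first group from the boxes. The space of group $j$ will be used for the items of group $j-1$. Utility at most $2\mu_1$ per list is left without space, which totals at most $2\varepsilon U$.

For each kind in the guess, all surviving slices of its unpinned shelves, including the spare ones, form one further type. Slices of spare shelves of other kinds are dropped. There are at most $c_2L/\varepsilon+c$ types.

*Stacks.* A *configuration* of a box is a multiset of at most $2c$ types of its direction whose lengths sum to at most the length of the box. Introduce a nonnegative variable for the thickness of each configuration in each box. Require that no box is overfilled and that each type keeps its present total thickness.

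The present arrangement satisfies these constraints. A basic solution has at most as many positive variables as there are boxes and types. It divides the boxes, by guillotine cuts, into $O(K)$ stacks, each of one type.

Choose an integer $c_3$ so that $c_3K$ bounds the number of stacks, and also the number of types and lists together. These bounds do not involve $D$, so the definition is not circular.

*Slots.* For each plain type, create $\lfloor\mu_1/((1+4\varepsilon)\mu)\rfloor$ slots of its length. Their total thickness is at most $\tau\mu_1$. The preceding group of its list can supply each of them with utility $\mu$.

For a shelf list, let $P$ be the surviving utility of those of its items that play its role. Create $\lfloor P/((1+4\varepsilon)\mu)\rfloor$ slots, which these items can supply.

Without the terms $h$ in (3), the slots of one kind have total thickness at most the surviving area of its items divided by $g$. This is at most the surviving thickness of its nonempty unpinned shelves. The terms $h$ add at most

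$$hU/\mu=hc_3K/\varepsilon\le(D-1)Kh/2,$$

which is covered by the spare thickness.

Thus the slots of every type have total thickness at most that of its stacks. Fill the stacks with the slots in turn, dropping a slot whenever it overflows a stack. At most $c_3K$ slots are dropped, which costs $c_3K\mu=\varepsilon U$. The floor operations cost at most $\varepsilon U$ as well.

This proves (ii) and (iii). The assignment uses only items of one packing, so $R\mu\le U$ and there are at most $K$ heavy items. □

### 4.3. Filling the Slots

**Lemma 6.** *For the guess of Lemma 5, there is a short multiset of requests for which step* (b) *succeeds, and step* (c) *gives parcels of total utility at least $R\mu-3\varepsilon U$ that fit in distinct slots.*

*Proof.* Among the assignments of Lemma 5(ii), take one that minimizes the sum of the assigned amounts, each multiplied by the position of the item in the list of the receiving slot.

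If the slots of a list use an item, then every earlier item of that list is fully assigned, possibly through other lists. Otherwise we could substitute a part of the earlier item and decrease the sum.

The fully assigned items have utility at most $R\mu\le U$, and each belongs to at most $2c+4$ lists. Hence the last used positions of all lists sum to at most $(2c+4)U/\mu+c_2L$.

Fix a list, and number its slots in nondecreasing order of length. Redistribute the amounts used by this list lexicographically, as for divisible items in [1]: fill the slots in turn, taking the items in list order. Every slot still admits its items. Indeed, the first $j$ slots previously received utility $j\mu$ from items no longer than slot $j$.

Let $p_j$ be the position of the last item now used by slot $j$. Slots $j+1$ and $j+2$ receive utility $2\mu$ from items with positions in $[p_j,p_{j+2}]$. These items have utility at most $(p_{j+2}-p_j+1)\mu$. Therefore

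$$\lceil p_j\rceil\le p_j+1\le p_{j+2}.$$

For every $j$ such that slot $j+2$ exists, form the request with bound $\lceil p_j\rceil$. The resulting multiset is short. It is feasible in step (b), because request $j$ can take what slot $j$ receives.

Every item admitted by request $j$ is admitted by slot $j+2$. By (3), the parcel of request $j$ fits in that slot, whichever solution step (b) finds.

Two slots per list get no parcel, which costs at most $2c_2L\mu\le2\varepsilon U$. A basic solution, with a slack variable for each item, has at most as many positive variables as there are items and requests. So at most $R$ items are split, and they have utility at most $R\varepsilon\mu\le\varepsilon U$. □

### 4.4. The Approximation Guarantee

**Lemma 7.** *For every $c'$ there is a constant $k'$ with the following property. Given a $c'$-anchored family of weighted rectangles, the knapsack can be recursively divided in two, every part being a union of at most $k'$ integer rectangles, so that rectangles carrying at least $1-\varepsilon$ of the weight lie in distinct final parts.*

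*Proof.* Stretch to width $N$ every pixel column adjacent to a vertical anchoring line, and do the same with the rows. The knapsack then lies in a square of side $(2c'+1)N$, and each rectangle has a side of length at least $N$. Apply Fact 2.

Choose one abscissa inside the image of each pixel column and one ordinate inside the image of each pixel row, avoiding all edges of the polygons. This gives a point in the image of each pixel. Replace each polygon by the pixels whose points it contains.

A polygon with at most $k$ edges becomes a union of at most $k^2$ integer rectangles. A partition into at most $k$ such sets is a sequence of divisions in two, with parts that are unions of at most $k^3$ rectangles. □

**Theorem 3.** *For every fixed $\varepsilon>0$, 2DKP with integer sizes and arbitrary utilities, with or without rotations by 90°, has a deterministic $(1-\varepsilon)$-approximate algorithm whose running time is polynomial in $N$ and the input length.*

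*Proof.* Algorithm $\mathbf A_\varepsilon$ always outputs a packing. The parcels are disjoint sets of light items, and recursion (4) puts heavy items and parcels of distinct colors in nonoverlapping regions.

Consider the iteration given by Lemmas 5 and 6. Put the parcels in their slots, and round all coordinates down, including those of the guillotine cuts. The parcels and the heavy items have utility at least $(1-O(\varepsilon))V^*$.

Weight each anchored rectangle by the utility inside it, and apply Lemma 7. From each final part, split off the retained rectangle that it contains. What is left is a union of at most $4k'$ rectangles. Then follow the guillotine cuts inside the retained rectangle. For $k_0=4k'$, all these divisions are available in (4).

By Fact 3, some coloring in step (d) gives distinct colors to the at most $K$ heavy items used. Hence the output has utility at least $(1-O(\varepsilon))V^*$. Replacing $\varepsilon$ by a suitable constant fraction of it gives the stated ratio.

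It remains to bound the time. There are $(nN)^{O(1)}$ guesses, and $K=O(\log(2nN))$.

A short multiset of requests is described by a word of length $O(K)$ in three letters: pass to the next list, increase $p$ by one, and add a request. So there are $2^{O(K)}=(nN)^{O(1)}$ short multisets.

Steps (b) and (c) take polynomial time, and Fact 3 gives $(nN)^{O(1)}$ colorings. There are $N^{O(k_0)}$ regions and at most $K+U/\mu=O(K)$ colors. Thus (4) is evaluated, in increasing order of area, in $N^{O(k_0)}2^{O(K)}$ arithmetic operations. □

**Corollary 1.** *On any class of instances with integer sizes in which $N$ is bounded by a polynomial in $n$, 2DKP has a PTAS, with or without rotations by 90°.*

## CONCLUSION

We have obtained a pseudopolynomial approximation scheme for the two-dimensional geometric knapsack problem. For the allocation of a multiprocessor system, it means that jobs requiring several adjacent processors can be selected and scheduled with utility at least $(1-\varepsilon)V^*$. For fixed $\varepsilon$, the time is polynomial in the input length, the number of processors, and the number of time units.

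The degree of this polynomial grows very rapidly with $1/\varepsilon$, so the algorithm is not intended for practical use. We have not proved a PTAS for exponentially large sizes. Theorem 2 holds for all $N$, but the number of boxes in Theorem 1, the number of lists, and the enumeration of guesses and regions depend on $N$.
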